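\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\renewcommand{\phi}{\varphi}
\newcommand{\sys}[1]{\ensuremath{\mathbf{#1}^{\Delta}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Val}{\mathrm{Val}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The length of proofs in neighborhood contingency logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan gave Hilbert calculi for eight contingency logics of neighborhood frames. We show that exactly five of these logics have a finite calculus in which every theorem has a derivation with polynomially many lines. Here rules are schematic and need only be admissible, and, as in Fan's calculi, every instance of a tautology is an axiom. For regular contingency logic, for the minimal Kripke contingency logic and for \sys{ECZ}, we prove an exponential lower bound that holds in every finite calculus. Adding the axiom $\Delta\top$ to \sys{ECZ} changes the answer: Fan's calculus for the resulting logic still needs exponentially many lines, but with two further admissible rules polynomially many lines suffice for all theorems. One of these rules also shortens some derivations in \sys{ECZ} exponentially. So the lower bound for that logic holds although its finite calculi are not polynomially equivalent.
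\end{abstract}

\noindent Keywords: contingency logic, neighborhood semantics, proof complexity, admissible rules, lower bounds

\section{Introduction}

Contingency logic has a single modality $\Delta$, which says that a proposition is either necessary or impossible. Its minimal Kripke logic was axiomatized by Humberstone~\cite{Humberstone} and Kuhn~\cite{Kuhn}, and its neighborhood semantics is due to Fan and van Ditmarsch~\cite{FanvD}. Fan~\cite{Fan} gave complete calculi for eight distinct logics of neighborhood frames, among them monotone and regular contingency logic. For recent proof-theoretic work on this language, see~\cite{WangZenger}.

A completeness theorem does not say how long the derivations are, nor whether other axioms and rules would do better. In classical logic the choice of a finite calculus affects length only polynomially, by Reckhow's theorem~\cite{CookReckhow}. In modal logic the same argument covers derivable rules, but it does not cover \emph{admissible} rules, which are only required to lead from theorems to theorems.

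Hrube\v{s}~\cite{Hrubes07,Hrubes09} proved exponential lower bounds on the number of lines in the usual calculi for $\mathbf{K}$, for several of its extensions and for intuitionistic logic. Je\v{r}\'abek~\cite{Jerabek09} extended them to the transitive logics of unbounded branching; see~\cite{Tabatabai} for a survey. For intuitionistic logic~\cite{MintsKojevnikov} and for transitive logics such as $\mathbf{K4}$, $\mathbf{S4}$ and $\mathbf{GL}$~\cite{Jerabek06}, admissible rules can be eliminated at polynomial cost, so they offer no escape from such bounds. These elimination theorems rest on explicit descriptions of the admissible rules, and we know of no such description for Fan's logics.

In this paper we decide, for each of the eight logics, whether some finite calculus derives all its theorems in polynomially many lines. Following~\cite{Fan}, we count any instance of a tautology as one line, and we do not restrict the size of a line. The four calculi without the conjunction axiom $\Delta$C already have the property, and the four with $\Delta$C do not. For three of the latter, \sys{ECZ}, \sys{R} and \sys{K}, no finite set of admissible schematic rules removes the exponential lower bound. For the fourth, \sys{ECNZ}, two such rules give every theorem a short derivation.

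The hard formulas and the passage from a derivation to a monotone circuit are adapted from Hrube\v{s}. We add two things. The first is a translation that handles an arbitrary admissible rule without eliminating or describing it. For \sys{ECZ} elimination is in fact impossible, since we show that Reckhow's theorem fails there once admissible rules are allowed. The second is a fixed formula scheme that behaves like a fresh variable, so that a schematic rule can do the work of a substitution.

Section~\ref{sec.prel} fixes the systems and the measure of length. Section~\ref{sec.noC} treats the systems without $\Delta$C. Section~\ref{sec.lower} proves the lower bound, and Section~\ref{sec.rules} constructs the two rules. Section~\ref{sec.reflection} explains why \sys{ECNZ} is the exception, and Section~\ref{sec.concl} concludes.

\section{Preliminaries}\label{sec.prel}

Formulas are built from a countably infinite set of variables by
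$$\phi::=p\mid\top\mid\neg\phi\mid\phi\land\phi\mid\Delta\phi .$$
The other Boolean connectives are abbreviations. We write $\|\phi\|$ for the number of symbols of $\phi$, and \emph{depth} means modal depth.

A \emph{model} $\M=\lr{S,N,V}$ consists of a nonempty set $S$, a function $N:S\to\mathcal{P}(\mathcal{P}(S))$ and a valuation $V$. Writing $\phi^\M$ for the truth set of $\phi$, the modal clause is
$$\M,s\vDash\Delta\phi\iff\phi^\M\in N(s)\text{ or }S\setminus\phi^\M\in N(s).$$
A model has property $(m)$, $(c)$ or $(z)$ if every $N(s)$ is closed under supersets, binary intersections or complements, respectively. It has $(n)$ if every $N(s)$ contains $S$. Thus in a $(cz)$-model each $N(s)$ is empty or a Boolean subalgebra of $\mathcal{P}(S)$.

Besides modus ponens (MP) and all instances of tautologies (TAUT), the systems of~\cite{Fan} use the following schemes.
\[
\begin{array}{llll}
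\Delta\text{Equ}&\Delta\phi\lra\Delta\neg\phi&\Delta\text{C}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
\Delta\text{N}&\Delta\top&\Delta\text{M}&\Delta\phi\to\Delta(\phi\vee\psi)\vee\Delta(\neg\phi\vee\chi)\\
\text{RE}\Delta&\multicolumn{3}{l}{\text{from }\phi\lra\psi\text{ infer }\Delta\phi\lra\Delta\psi}
\end{array}
\]
Each system has TAUT, MP, $\Delta$Equ and RE$\Delta$, and the further axioms shown below.
\[
\begin{array}{|l|l|l||l|l|l|}
\hline
\text{system}&\text{axioms}&\text{models}&\text{system}&\text{axioms}&\text{models}\\
\hline
\sys{E}&\text{none}&\text{all}&\sys{ECZ}&\Delta\text{C}&(cz)\\
\sys{EN}&\Delta\text{N}&(n)&\sys{ECNZ}&\Delta\text{C},\Delta\text{N}&(cnz)\\
\sys{M}&\Delta\text{M}&(m)&\sys{R}&\Delta\text{C},\Delta\text{M}&(mc)\\
\sys{EMN}&\Delta\text{M},\Delta\text{N}&(mn)&\sys{K}&\Delta\text{C},\Delta\text{M},\Delta\text{N}&(mcn)\\
\hline
\end{array}
\]
We call these the \emph{standard calculi}, and use the same names for their sets of theorems.

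\begin{fact}[\cite{Fan}]\label{fact.fan}
The theorems of each system are exactly the formulas true throughout all models of the corresponding class.
\end{fact}

\begin{definition}
A \emph{rule} consists of finitely many premises, possibly none, and a conclusion. Its \emph{instances} are obtained by applying any substitution $\sigma$; there are no side conditions. If $\Delta\chi_1,\dots,\Delta\chi_w$ are the subformulas of the rule that begin with $\Delta$, then $w$ is its \emph{width}, and $\sigma\chi_1,\dots,\sigma\chi_w$ are the \emph{arguments} of the instance. The rule is \emph{admissible} in a logic $\Lambda$ if $\Lambda$ is closed under all its instances.

A \emph{finite calculus for} $\Lambda$ consists of TAUT, MP and finitely many further rules, and derives exactly the members of $\Lambda$. A derivation is a sequence of formulas, its \emph{lines}, which may be reused. The calculus is \emph{polynomially bounded} if there is a polynomial $f$ such that every $\phi\in\Lambda$ has a derivation with at most $f(\|\phi\|)$ lines.
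\end{definition}

All rules of a calculus for $\Lambda$ are admissible in $\Lambda$. We regard MP and each propositional tautology as rules of width $0$. Uniform substitution is not a rule in this sense.

A tautological consequence of $r$ earlier lines costs $r+1$ lines. So if $\phi\lra\psi$ is a tautological consequence of one earlier line, then $\Delta\phi\lra\Delta\psi$ costs $O(1)$ lines. In the presence of $\Delta$C, so does $\Delta\phi\land\Delta\psi\to\Delta(\phi\vee\psi)$. We use these facts without comment.

Let $\phi$ have the variables $\bar p$, and let $\Delta\alpha_1,\dots,\Delta\alpha_m$ be its subformulas beginning with $\Delta$. A \emph{type} for $\phi$ is an assignment $t$ of truth values to $\bar p$ and to the $\Delta\alpha_i$. It gives every subformula $\psi$ of $\phi$ a value $t(\psi)$ by the truth tables.

\section{Systems excluding $\Delta$C}\label{sec.noC}

These systems are the easy case. The argument is in the spirit of Vardi's analysis of modal logics without the conjunction axiom~\cite{Vardi}. For $\Delta$M we use a finite form of the canonical function that Fan derived from Kuhn's.

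\begin{theorem}\label{thm.noC}
In the standard calculi \sys{E}, \sys{EN}, \sys{M} and \sys{EMN}, every theorem $\phi$ has a derivation with $O(\|\phi\|^3)$ lines.
\end{theorem}

\begin{proof}
We build a set $\Gamma$ of formulas, starting from the empty set. At each stage, let $S$ be the set of types for $\phi$ satisfying $\Gamma$, and let $|\psi|=\{t\in S\mid t(\psi)=1\}$. Write $\pm\alpha$ for either of $\alpha$ and $\neg\alpha$. As long as this yields a new formula, add to $\Gamma$ one of the following:
\begin{itemize}
\item $\Delta\alpha_i\to\Delta\alpha_j$, if $|\alpha_i|=|{\pm\alpha_j}|$;
\item $\Delta\alpha_j$, if the system has $\Delta$N and $|{\pm\alpha_j}|=S$;
\item $\Delta\alpha_i\to\Delta\alpha_j\vee\Delta\alpha_l$, if the system has $\Delta$M, $|\alpha_i|\subseteq|{\pm\alpha_j}|$ and $|\neg\alpha_i|\subseteq|{\pm\alpha_l}|$.
\end{itemize}
Each added formula is derivable from the current $\bigwedge\Gamma$ in $O(1)$ lines. In the third case, for instance, $\bigwedge\Gamma$ tautologically implies $\alpha_i\vee{\pm\alpha_j}\lra{\pm\alpha_j}$ and $\neg\alpha_i\vee{\pm\alpha_l}\lra{\pm\alpha_l}$, and we apply $\Delta$M, RE$\Delta$ and $\Delta$Equ. Hence the final $\bigwedge\Gamma$ has a derivation with $O(\|\phi\|^3)$ lines, and the final $S$ is nonempty by consistency.

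Define a model on $S$, with the valuation given by the types. Without $\Delta$M, let $N(t)=\{|\alpha_i|\mid t(\Delta\alpha_i)=1\}$, and add $S$ if the system has $\Delta$N. With $\Delta$M, let
$$N(t)=\{X\subseteq S\mid t(\Delta\alpha_j)=1\text{ whenever }X\subseteq|{\pm\alpha_j}|\}.$$
By the three closure conditions, the model is in the required class, and $t(\Delta\alpha_i)=1$ iff $|\alpha_i|\in N(t)$ or $|\neg\alpha_i|\in N(t)$. By induction, every subformula $\psi$ of $\phi$ has truth set $|\psi|$. Soundness gives $|\phi|=S$, so $\phi$ is a tautological consequence of $\bigwedge\Gamma$.
\end{proof}

\section{Systems including $\Delta$C: a lower bound}\label{sec.lower}

Let $n\geq 4$ and $k=\lfloor\sqrt n\rfloor$. We use a variable $p_e=p_{ij}$ for each two-element subset $e=\{i,j\}$ of $\{1,\dots,n\}$, and variables $q_{ai}$ and $r_{ic}$ for $1\leq a\leq k+1$, $1\leq i\leq n$ and $1\leq c\leq k$. Put
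\begin{align*}
\Cl(\bar p,\bar q)&=\bigwedge_a\bigvee_i q_{ai}\land\bigwedge_{a\neq b}\bigwedge_i\neg(q_{ai}\land q_{bi})\land\bigwedge_{a\neq b}\bigwedge_{i\neq j}(q_{ai}\land q_{bj}\to p_{ij}),\\
\kappa&=\bigwedge_i\bigvee_c r_{ic}\land\bigwedge_c\bigwedge_{i\neq j}(r_{ic}\land r_{jc}\to\neg p_{ij}).
\end{align*}
The first formula says that $\bar q$ describes a $(k+1)$-clique of the graph $\bar p$, and the second that $\bar r$ describes a $k$-coloring of it. With $\psi_e=\kappa\land\neg p_e$, let
$$H_n=\Cl\big((\Delta\psi_e)_e,\bar q\big)\to\Delta\kappa .$$
This formula has depth $1$ and size polynomial in $n$.

\begin{proposition}
$H_n$ is a theorem of all four systems including $\Delta$C.
\end{proposition}

\begin{proof}
The antecedent implies that, for some set of $k+1$ vertices, $\Delta\psi_e$ holds for all pairs $e$ in that set. For any such set, $\kappa$ is tautologically equivalent to the disjunction of these $\psi_e$, since a $k$-colorable graph has no $(k+1)$-clique. Hence $\Delta\kappa$ follows.
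\end{proof}

We need the following form of the Alon--Boppana theorem, which is also the one used by Hrube\v{s}.

\begin{fact}[\cite{AlonBoppana}]\label{fact.ab}
Let $k=\lfloor\sqrt n\rfloor$. A monotone circuit that accepts all $n$-vertex graphs with a $(k+1)$-clique and rejects all $k$-colorable ones has size $2^{\Omega(n^{1/4})}$.
\end{fact}

The plan is to let $\Delta$ behave incorrectly at some marked states. We shall show that no instance of an admissible rule can detect this, provided that $\Delta$ behaves correctly on the arguments of that instance.

Fix $\Lambda\in\{\sys{ECZ},\sys{R},\sys{K}\}$, a finite nonempty set $Q$ of variables, and two further variables $x,x'$. Let $W$ be the set of truth assignments to $Q$. A \emph{$Q$-formula} is a formula whose variables are in $Q$. For such a formula $\phi$, let $\phi^\circ$ result from replacing every maximal subformula beginning with $\Delta$ by $\bot$ if $\Lambda=\sys{ECZ}$, and by $\top$ otherwise. Let $[\phi]\subseteq W$ be the set of assignments satisfying $\phi^\circ$.

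\begin{definition}
Let $\D\subseteq\mathcal{P}(W)$ be arbitrary. Put $c_\phi=\top$ if $[\phi]\in\D$, and $c_\phi=\bot$ otherwise. For any formula $\mu$, the translation $\tr_\mu$ of $Q$-formulas fixes the variables and $\top$, commutes with $\neg$ and $\land$, and satisfies
\[
\tr_\mu(\Delta\phi)=
\begin{cases}
(\neg\mu\land\Delta\tr_\mu\phi)\vee\big(\mu\land c_\phi\land\Delta(\tr_\mu\phi\land\Delta\top)\big)&\text{if }\Lambda=\sys{ECZ},\\
(\neg\mu\land\Delta\tr_\mu\phi)\vee(\mu\land c_\phi)&\text{otherwise.}
\end{cases}
\]
Let $\nu$ be $x\land\Delta\Delta\top$ if $\Lambda=\sys{ECZ}$, and $x$ otherwise. We call $\phi$ \emph{$\D$-valid} if $\tr_\nu\phi\in\Lambda$.

We call $\D$ \emph{correct on} the $Q$-formulas $\alpha_1,\dots,\alpha_w$ if there is a nonempty $Y\subseteq W$ such that, for every $i$,
$$[\alpha_i]\in\D\iff Y\subseteq[\alpha_i]\text{ or }Y\cap[\alpha_i]=\emptyset .$$
\end{definition}

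\begin{lemma}\label{lem.marker}
If $\D$ is correct on $\alpha_1,\dots,\alpha_w$, then there is a formula $\mu$ such that:
\begin{itemize}
\item[(i)] $\tr_\mu(\Delta\alpha_i)\lra\Delta\tr_\mu\alpha_i$ belongs to $\Lambda$ for every $i$;
\item[(ii)] a $Q$-formula $\phi$ is $\D$-valid iff $\tr_\mu\phi\in\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ witness correctness. We argue semantically, by Fact~\ref{fact.fan}. The equivalence in (i) is trivially true wherever $\mu$ is false.

\medskip
\noindent\emph{Case 1: $\Lambda=\sys{ECZ}$.} Put
$$\mu=x\land\Delta\Delta\top\land\bigwedge_i\big(\Delta(\alpha_i^\circ\land\neg\Delta\top)\lra c_{\alpha_i}\big).$$
Let $\M=\lr{S,N,V}$ be a $(cz)$-model, and let $L=(\Delta\top)^\M=\{s\mid N(s)\neq\emptyset\}$. Outside $L$ every $\tr_\mu(\Delta\psi)$ is false, so there $\tr_\mu\alpha_i$ agrees with $\alpha_i^\circ$. If $s\vDash\mu$, then $N(s)$ is a subalgebra containing $L$. It therefore contains a set $X$ iff it contains both $X\cap L$ and $X\setminus L$. So at $s$ the formula $\Delta\tr_\mu\alpha_i$ is equivalent to
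$$\Delta(\tr_\mu\alpha_i\land\Delta\top)\land\Delta(\alpha_i^\circ\land\neg\Delta\top),$$
and the second conjunct has the value of $c_{\alpha_i}$. This proves (i).

For (ii) from left to right, substitute $\mu$ for $x$ and note that $\mu\land\Delta\Delta\top$ is equivalent to $\mu$. For the converse, let $\M$ and $L$ be as above and let $A=\nu^\M$. Define $\M'$ on the disjoint union $S\cup W$. The variables of $Q$ keep their values on $S$ and have the obvious values on $W$, and $x$ is true exactly on $A$. Put
\[
N'(s)=\begin{cases}
\emptyset&\text{if }s\in W,\\
\{X\mid X\cap S\in N(s)\}&\text{if }s\in S\setminus A,\\
\{X\mid X\cap L\in N(s),\text{ and }Y\subseteq X\text{ or }Y\cap X=\emptyset\}&\text{if }s\in A.
\end{cases}
\]
Since $L\in N(s)$ for $s\in A$, this is a $(cz)$-model, and the truth set of $\Delta\top$ in it is again $L$.

Let $s\in A$. Then $L\in N'(s)$. The truth set of $\alpha_i^\circ\land\neg\Delta\top$ misses $L$ and meets $W$ in $[\alpha_i]$, so it belongs to $N'(s)$ iff $[\alpha_i]\in\D$. Hence $\mu^{\M'}=A$. By induction on $Q$-formulas $\phi$,
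\begin{equation}\label{eq.transfer}
\M',s\vDash\tr_\mu\phi\iff\M,s\vDash\tr_\nu\phi\qquad\text{for all }s\in S.
\end{equation}
In the modal step, if $s\notin A$ then only the trace of a truth set on $S$ matters, and if $s\in A$ then $N(s)$ and $N'(s)$ contain the same subsets of $L$. Thus any countermodel to $\tr_\nu\phi$ yields one to $\tr_\mu\phi$.

\medskip
\noindent\emph{Case 2: $\Lambda$ is \sys{R} or \sys{K}.} We use a form of the almost-definability of necessity from~\cite{FWvD}. Let
$$\boxdot\psi=\neg\Delta x'\land\Delta(\psi\vee x')\land\Delta(\psi\vee\neg x').$$
In an $(mc)$-model, $s\vDash\boxdot\psi$ iff $s\vDash\neg\Delta x'$ and $\psi^\M\in N(s)$. Indeed, if $s\vDash\neg\Delta x'$, then by $(m)$ neither $\neg\psi\land\neg x'$ nor $\neg\psi\land x'$ defines a neighborhood of $s$. So the last two conjuncts say that $\psi\vee x'$ and $\psi\vee\neg x'$ define neighborhoods, and this holds iff $\psi$ does.

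Let $d$ bound the depths of the $\alpha_i$, and put
\begin{gather*}
\delta_0=\neg x\land\bigwedge_{p\in Q}\Delta p,\qquad\delta_{j+1}=\delta_0\land\boxdot\delta_j,\\
\mu=x\land\boxdot\delta_d\land\bigwedge_i(\Delta\alpha_i^\circ\lra c_{\alpha_i}).
\end{gather*}
In an $(mc)$-model, if $\psi$ and $\psi'$ agree on a neighborhood of $s$, then $\Delta\psi$ and $\Delta\psi'$ agree at $s$.

We claim that $\tr_\mu\phi$ agrees with $\phi^\circ$ wherever $\delta_j$ holds, for every $Q$-formula $\phi$ of depth at most $j$. This is clear for $j=0$. For the step it suffices to consider $\phi=\Delta\psi$ and a state $s\vDash\delta_{j+1}$. There $\mu$ is false and $\delta_j$ defines a neighborhood, so $\tr_\mu\phi$ has the value of $\Delta\psi^\circ$. This value is true, since $Q$ is nonempty, all its variables are noncontingent at $s$, and noncontingency is preserved by $\neg$ and $\land$. As $\phi^\circ=\top$, the claim follows. Consequently $\Delta\tr_\mu\alpha_i$, $\Delta\alpha_i^\circ$ and $c_{\alpha_i}$ agree wherever $\mu$ holds, which proves (i).

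For (ii) from left to right, substitute $\mu$ for $x$. For the converse, let $\M=\lr{S,N,V}$ be in the class for $\Lambda$ and let $A=V(x)$. Form $\M'$ by adding new states $(\omega,b)\in W\times\{0,1\}$. At $(\omega,b)$ the variables of $Q$ are evaluated by $\omega$, the variable $x$ is false, and $x'$ has the value $b$. Its neighborhoods are the supersets of $\{\omega\}\times\{0,1\}$. The neighborhoods of $s\in A$ are the supersets of $Y\times\{0,1\}$, and those of $s\in S\setminus A$ are the sets $X$ with $X\cap S\in N(s)$.

Then $\M'$ is in the class for $\Lambda$, and the new states satisfy every $\delta_j$. By the choice of $Y$ we have $\mu^{\M'}=A$. So (\ref{eq.transfer}) holds again, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem.preserve}
Consider an instance, consisting of $Q$-formulas, of a rule admissible in $\Lambda$. If $\D$ is correct on its arguments and its premises are $\D$-valid, then its conclusion is $\D$-valid.
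\end{lemma}

\begin{proof}
Let $\sigma$ be the substitution, and take $\mu$ from Lemma~\ref{lem.marker} for the arguments. Put $\tau p=\tr_\mu(\sigma p)$ for the variables $p$ of the rule. By (i), RE$\Delta$ and induction, $\tau\chi\lra\tr_\mu(\sigma\chi)$ belongs to $\Lambda$ for every subformula $\chi$ of the rule. So by (ii), $\sigma\chi$ is $\D$-valid iff $\tau\chi\in\Lambda$. Now apply admissibility to the instance given by $\tau$.
\end{proof}

The formula $\mu$ changes from one inference to the next, but $\D$-validity does not. This lets us run Hrube\v{s}'s closure argument along a whole derivation.

\begin{theorem}\label{thm.lower}
There is $\varepsilon>0$ such that the following holds for all large $n$ and each $\Lambda\in\{\sys{ECZ},\sys{R},\sys{K}\}$. Every derivation of $H_n$ by rules that are admissible in $\Lambda$ and have width at most $\varepsilon n^{1/4}$ has at least $2^{\varepsilon n^{1/4}}$ lines.
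\end{theorem}

\begin{proof}
Take a derivation with $\ell$ lines whose rules have width at most $w$, where $w\geq1$. Let $Q$ be the set of its variables. For the inference yielding line $j$, let $\mathcal{X}_j$ consist of the sets $[\alpha]$ and $W\setminus[\alpha]$ for its arguments $\alpha$. Thus $\mathcal{X}_j$ has at most $2w$ members.

For a graph $G$ on $\{1,\dots,n\}$, let $U_G$ be the least family such that
\begin{itemize}
\item $[\psi_e]\in U_G$ for every edge $e$ of $G$;
\item if $X\in\mathcal{X}_j$ and $X\subseteq\bigcup(U_G\cap\mathcal{X}_j)$, then $X\in U_G$.
\end{itemize}
The second clause never enlarges the union, so
\begin{equation}\label{eq.union}
\bigcup U_G=\bigcup_{e\in G}[\psi_e]\subseteq[\kappa]\neq W .
\end{equation}
Let $\D$ consist of the members of $U_G$ and their complements. The set $Y_j=W\setminus\bigcup(U_G\cap\mathcal{X}_j)$ is nonempty by (\ref{eq.union}), and a member of $\mathcal{X}_j$ lies in $U_G$ iff it misses $Y_j$. Hence $\D$ is correct on the arguments of every inference. By Lemma~\ref{lem.preserve}, $H_n$ is $\D$-valid.

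Suppose that $G$ has a $(k+1)$-clique. Take a model with one state, in which both subsets are neighborhoods, $x$ is true, and $\bar q$ describes the clique. It lies in all three classes, and each $\tr_\nu(\Delta\phi)$ has the value of $c_\phi$ in it. As $\tr_\nu H_n$ is true there, $[\kappa]\in\D$. By (\ref{eq.union}) the complement of $[\kappa]$ is not in $U_G$, so $[\kappa]\in U_G$.

Suppose that $G$ is $k$-colorable. An assignment in which $\bar p$ describes $G$ and $\bar r$ a coloring belongs to $[\kappa]$, but to no $[\psi_e]$ with $e\in G$. By (\ref{eq.union}), $[\kappa]\notin U_G$.

Finally, a small monotone circuit decides from $G$ whether $[\kappa]\in U_G$. The families $\mathcal{X}_j$ do not depend on $G$, and the closure is complete after $2w\ell$ rounds. Initially, the presence of a set $X$ is the disjunction of the inputs $e$ with $[\psi_e]=X$. After a further round, $X$ is present if it was present before, or if for some $j$ with $X\in\mathcal{X}_j$ all members of some subfamily of $\mathcal{X}_j$ covering $X$ were present. Each round takes $O(w^24^w\ell)$ gates. Fact~\ref{fact.ab} now gives
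$$n^2+w^34^w\ell^2\geq2^{\Omega(n^{1/4})},$$
and the theorem follows for sufficiently small $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor.lower}
Derivations of $H_n$ need $2^{\Omega(n^{1/4})}$ lines in every finite calculus for \sys{ECZ}, \sys{R} or \sys{K}. The same holds in the standard calculus for \sys{ECNZ}, even if finitely many of its theorems are added as axiom schemes.
\end{corollary}

\begin{proof}
A finite calculus has bounded width. The axioms and rules in the second statement are all admissible in \sys{K}.
\end{proof}

\section{Systems including $\Delta$C: two rules that shorten proofs}\label{sec.rules}

In this section $\Lambda$ is \sys{ECZ} or \sys{ECNZ}. Je\v{r}\'abek~\cite{Jerabek09} showed that the substitution rule gives short proofs of formulas of Hrube\v{s}'s kind, and rules with a fresh variable are familiar from Gabbay~\cite{Gabbay}. Neither is a rule in our sense. We obtain a similar effect from the formula
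$$y(\alpha,\beta,\gamma,\xi)=\Delta\top\land\big(\beta\lra\Delta(\Delta\alpha\land\Delta\beta\land\Delta\gamma\land\Delta\xi\land\Delta\Delta\top)\big).$$

Let $F$ be the Boolean algebra of formulas modulo equivalence in $\Lambda$; we identify formulas with their classes. Let $F_j$ be the subalgebra given by the formulas of depth at most $j$, and let $F_{-1}=\{\bot,\top\}$. We write $D[a]$ for the Boolean subalgebra generated by $D\cup\{a\}$, and $\oplus$ for symmetric difference.

A \emph{point} is a pair $(v,D)$, where $v$ is a truth assignment to the variables and $D$ is a Boolean subalgebra of $F$. If $\Lambda=\sys{ECZ}$, we also allow $D=\emptyset$. The point is \emph{live} if $D\neq\emptyset$. It evaluates variables by $v$, makes $\Delta\phi$ true iff $\phi\in D$, and obeys the truth tables.

By induction on derivations, theorems are true at all points. Conversely, a maximal consistent set $s$ is the set of formulas true at a point with $D=\{\phi\mid\Delta\phi\in s\}$. So $\Lambda$ consists of the formulas true at all points. Also, $(v,D)$ and $(v,D')$ agree on $F_j$ whenever $D\cap F_{j-1}=D'\cap F_{j-1}$.

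\begin{lemma}\label{lem.fresh}
Let $y=y(\alpha,\beta,\gamma,\xi)$. If $\Lambda=\sys{ECNZ}$, assume that $\alpha,\beta,\gamma,\xi$ are not all in $F_{-1}$. Let $A(p_0,\dots,p_4)$ have depth at most $1$ and no other variables, and write $A(\phi)$ for $A(\phi,\alpha,\beta,\gamma,\xi)$. If $A(y)\in\Lambda$, then $A(\Delta\top)$ and $A(\bot)$ are true at every live point.
\end{lemma}

\begin{proof}
Let $d$ be least such that $\alpha,\beta,\gamma,\xi,\Delta\top\in F_d$. Then $d\geq0$; for \sys{ECZ} this is because $\Delta\top\notin F_{-1}$. Put
$$z=\Delta\alpha\land\Delta\beta\land\Delta\gamma\land\Delta\xi\land\Delta\Delta\top .$$
Thus $z\in F_{d+1}$ and $y\in F_{d+2}$. We proceed in four steps.

(1) \emph{The only $a\in F_d$ with $a\leq z$ is $\bot$, and $z\notin F_d$.} If $a\in F_d$ is true at $(v,D)$, it is true at $(v,D\cap F_{d-1})$. There $z$ is false, since one of the five formulas is outside $F_{d-1}$. This proves the first claim. The second follows, because $z$ is true at $(v,F)$.

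(2) \emph{If $D$ is a subalgebra of $F_d$, then $D[z]\cap F_d=D$.} Let $c=(a\land z)\vee(b\land\neg z)$ lie in $F_d$, with $a,b\in D$. Then $c\oplus b\leq z$, so $c=b$ by (1).

(3) \emph{Every live point agrees on $F_{d+1}$ with a live point where $y$ is true and with one where $y$ is false, both having their subalgebra inside $F_{d+1}$.} Given $(v,D)$, take $(v,D\cap F_d)$ and $(v,(D\cap F_d)[z])$. By (2), both agree with $(v,D)$ on $F_{d+1}$, in particular on $\beta$. The formula $\Delta z$ is false at the first and true at the second. So $y$ is true at exactly one of them.

(4) \emph{For $\theta\in\{\Delta\top,\bot\}$, there is a Boolean homomorphism $h:F_{d+1}[y]\to F_{d+1}$ that fixes $F_{d+1}$ and sends $y$ to $\theta$.} For $a,b\in F_{d+1}$ put
$$h\big((a\land y)\vee(b\land\neg y)\big)=(a\land\theta)\vee(b\land\neg\theta).$$
It suffices to check that this is well defined. If $a',b'$ represent the same element, then $(a\oplus a')\land y=\bot$ and $(b\oplus b')\land\neg y=\bot$. By (3), neither $a\oplus a'$ nor $b\oplus b'$ is true at a live point. At all other points $y$ and $\theta$ are false. Hence $a\land\theta=a'\land\theta$ and $b=b'$.

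Now suppose that $A(\theta)$ is false at a live point $(v,D)$. Since $A(\theta)\in F_{d+1}$, by (3) we may assume that $D\subseteq F_{d+1}$ and that $y$ and $\theta$ have the same value at $(v,D)$. Put $D'=h^{-1}(D)$. Then $D'\cap F_{d+1}=D$, so $(v,D')$ agrees with $(v,D)$ on $y,\alpha,\beta,\gamma,\xi$. Moreover, for every Boolean formula $B$,
$$B(y,\alpha,\beta,\gamma,\xi)\in D'\iff B(\theta,\alpha,\beta,\gamma,\xi)\in D .$$
As $A$ has depth at most $1$, it follows that $A(y)$ is false at $(v,D')$, so $A(y)\notin\Lambda$.
\end{proof}

The rules use the abbreviation
$$\rho_\xi(\phi)=\Delta\phi\land\big(\phi\to\Delta(\xi\land\neg\phi)\big)\land\big(\neg\phi\to\Delta(\xi\land\phi)\big).$$
It says that $\phi$ is noncontingent, and that so is the part of $\xi$ on which $\phi$ differs from its actual truth value. The formulas
\begin{equation}\label{eq.rho}
\rho_\xi(\phi)\to\rho_\xi(\neg\phi),\qquad\rho_\xi(\phi)\land\rho_\xi(\psi)\to\rho_\xi(\phi\land\psi)
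\end{equation}
are derivable in \sys{ECZ} in $O(1)$ lines. The first is immediate. For the second, if $\phi\land\psi$ holds, write $\xi\land\neg(\phi\land\psi)$ as $(\xi\land\neg\phi)\vee(\xi\land\neg\psi)$. If, say, $\phi$ fails, apply $\Delta$C to $\xi\land\phi$ and $\psi$. In \sys{ECNZ}, the formulas $\rho_\xi(\top)$, $\rho_\xi(\bot)$ and $\rho_\bot(\phi)\lra\Delta\phi$ also take $O(1)$ lines.

\begin{definition}
With $y$ standing for $y(\alpha,\beta,\gamma,\xi)$, the rules Par and Elim are the following schemes in $\alpha,\beta,\gamma,\xi$.
\[
\text{Par}\quad\frac{\alpha\vee\xi\to\Delta\top\qquad(y\lra\beta)\land\rho_\xi(y)\land\rho_\alpha(y)\to\gamma}{\Delta\Delta\top\to\gamma}
\]
\[
\text{Elim}\quad\frac{\gamma\land\rho_\xi(y)\to\rho_\xi\big((y\land\alpha)\vee(\neg y\land\beta)\big)}{\gamma\to\rho_\xi(\alpha)\land\rho_\xi(\beta)}
\]
\end{definition}

\begin{proposition}\label{prop.adm}
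Par is admissible in \sys{ECZ} and in \sys{ECNZ}, and Elim is admissible in \sys{ECNZ}.
\end{proposition}

\begin{proof}
First let $\Lambda=\sys{ECNZ}$ and $\alpha,\beta,\gamma,\xi\in F_{-1}$. Then $y$ is equivalent to the constant $\beta$. So the antecedent of the second premise of Par is a theorem, and so is the conclusion of Elim. In all other cases Lemma~\ref{lem.fresh} applies.

For Par, take a point satisfying $\Delta\Delta\top$; it is live. By the first premise, $\xi\land\neg\Delta\top$ and $\alpha\land\neg\Delta\top$ equal $\bot$. Hence $\rho_\xi(\theta)\land\rho_\alpha(\theta)$ is true at the point both for $\theta=\Delta\top$ and for $\theta=\bot$. One of these has the same value there as $\beta$. The lemma, applied to the second premise, shows that $\gamma$ is true there.

For Elim, all points are live and $\Delta\top=\top$. By the lemma we may replace $y$ in the premise by $\top$ and by $\bot$. This gives $\gamma\to\rho_\xi(\alpha)$ and $\gamma\to\rho_\xi(\beta)$.
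\end{proof}

\begin{lemma}\label{lem.par}
Given $\xi$, $\gamma$ and pairs $(\alpha_i,\beta_i)$ for $1\leq i\leq m$, there are formulas $y_1,\dots,y_m$ such that, with
$$\eta=\bigwedge_i\eta_i,\qquad\eta_i=(y_i\lra\beta_i)\land\rho_\xi(y_i)\land\rho_{\alpha_i}(y_i),$$
the following hold in the standard calculus for \sys{ECZ} extended by Par.
\begin{itemize}
\item[(i)] $\Delta\Delta\top\to\gamma$ is derivable in $O(m)$ lines from $\eta\to\gamma$ and the formulas $\alpha_i\vee\xi\to\Delta\top$.
\item[(ii)] If $\beta_i=\Delta\alpha_i$, then $\eta\to\Delta(y_i\land\alpha_i)$ is derivable in $O(1)$ lines.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\gamma_0=\Delta\Delta\top\to\gamma$, and successively $y_i=y(\alpha_i,\beta_i,\gamma_{i-1},\xi)$ and $\gamma_i=\eta_i\to\gamma_{i-1}$. Then $\eta\to\gamma$ tautologically implies $\gamma_m$. From $\gamma_i$, Par gives $\Delta\Delta\top\to\gamma_{i-1}$, which tautologically implies $\gamma_{i-1}$ by the choice of $\gamma_0$. This proves (i).

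For (ii), argue under $\eta_i$. If $y_i$ holds, then so do $\Delta\alpha_i$ and $\Delta y_i$, and $\Delta$C applies. If $y_i$ fails, use $\rho_{\alpha_i}(y_i)$.
\end{proof}

Let $H_n'$ be $H_n$ with $\kappa$ replaced throughout by $\kappa'=\kappa\land\Delta\top$, so that $\psi_e$ becomes $\psi_e'=\kappa'\land\neg p_e$. Put $H_n^+=\Delta\Delta\top\to H_n'$.

\begin{theorem}\label{thm.speedup}
In the standard calculi for \sys{ECZ} and \sys{ECNZ}, derivations of $H_n^+$ need $2^{\Omega(n^{1/4})}$ lines. After the admissible rule Par is added, $n^{O(1)}$ lines suffice. Both statements remain true if TAUT is replaced by finitely many propositional axiom schemes that are complete with MP.
\end{theorem}

\begin{proof}
Both standard calculi are contained in that for \sys{K}, where $H_n$ follows from $H_n^+$ in $O(n^2)$ lines. So Corollary~\ref{cor.lower} gives the lower bound, which can only be strengthened by restricting TAUT.

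For the upper bound, apply Lemma~\ref{lem.par} with $\xi=\kappa'$ and $\gamma=H_n'$. Use the pairs $(\psi_e',\Delta\psi_e')$ and $(\bot,q_{ai})$, and call the resulting formulas $u_e$ and $v_{ai}$, respectively. The premises $\alpha_i\vee\xi\to\Delta\top$ are instances of tautologies, so it suffices to derive $\eta\to H_n'$.

Let $C=\Cl(\bar u,\bar v)$, and argue under $\eta$ and the antecedent of $H_n'$. The equivalences in $\eta$ give $C$, and repeated use of (\ref{eq.rho}) gives $\rho_{\kappa'}(C)$. Hence $\Delta(\kappa'\land\neg C)$. By Lemma~\ref{lem.par}(ii), we also have $\Delta(u_e\land\psi_e')$ for every $e$. Now
\begin{equation}\label{eq.cc}
\kappa\land\Cl(\bar u,\bar v)\to\bigvee_e(u_e\land\neg p_e)
\end{equation}
is an instance of a tautology. It follows that
$$\kappa'\lra(\kappa'\land\neg C)\vee\bigvee_e(u_e\land\psi_e'),$$
and so $\Delta\kappa'$. All of this takes $n^{O(1)}$ lines.

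It remains to see that the tautologies used have derivations with polynomially many lines from finitely many propositional schemes; substituting into such a derivation does not change its number of lines. Apart from (\ref{eq.cc}), they are instances of finitely many fixed tautologies, routine manipulations of polynomially long conjunctions, disjunctions and chains of implications, and replacement of equivalents in $\Cl$.

For (\ref{eq.cc}), put $g_{ac}=\bigvee_i(v_{ai}\land r_{ic})$. From the negation of (\ref{eq.cc}), case distinctions on one or two vertices give $\bigvee_c g_{ac}$ for every $a$, and $\neg(g_{ac}\land g_{bc})$ for $a\neq b$. This contradicts the pigeonhole principle for $k+1$ pigeons and $k$ holes, which has propositional derivations of polynomial size~\cite{Buss}.
\end{proof}

We now show that in \sys{ECNZ} the two rules together give short derivations of \emph{all} theorems. Let $\mathbf{G}$ be the standard calculus for \sys{ECNZ} extended by Par and Elim. By Proposition~\ref{prop.adm}, it is a finite calculus for \sys{ECNZ}.

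We use quantified Boolean formulas, built with $\top,\neg,\land,\exists$, as a notation. If $\Theta$ has its free variables among $z_1,\dots,z_m$, then $\Theta[\phi_1,\dots,\phi_m]$ is obtained by expanding each quantifier into the disjunction of its instances at $\top$ and $\bot$, and then substituting $\phi_i$ for $z_i$.

\begin{lemma}\label{lem.qbf}
For all $\Theta$, $\xi$ and $\bar\phi$, the calculus $\mathbf{G}$ derives $\bigwedge_i\rho_\xi(\phi_i)\to\rho_\xi(\Theta[\bar\phi])$ in $O(\|\Theta\|)$ lines, and $\bigwedge_i\Delta\phi_i\to\Delta\Theta[\bar\phi]$ in $O(\|\Theta\|+m)$ lines.
\end{lemma}

\begin{proof}
We prove the first statement by induction on $\Theta$, for all $\bar\phi$ at once. Variables and $\top$ are immediate, and (\ref{eq.rho}) handles $\neg$ and $\land$. Let $\Theta=\exists z\,\Theta'$. Put
$$\alpha=\Theta'[\bar\phi,\top],\quad\beta=\Theta'[\bar\phi,\bot],\quad\gamma=\bigwedge_i\rho_\xi(\phi_i),\quad y=y(\alpha,\beta,\gamma,\xi).$$
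A single use of the induction hypothesis gives $\gamma\land\rho_\xi(y)\to\rho_\xi(\Theta'[\bar\phi,y])$. The formula $\Theta'[\bar\phi,y]$ is tautologically equivalent to $(y\land\alpha)\vee(\neg y\land\beta)$. So Elim and (\ref{eq.rho}) give $\gamma\to\rho_\xi(\alpha\vee\beta)$ in $O(1)$ further lines. For the second statement, take $\xi=\bot$.
\end{proof}

\begin{theorem}\label{thm.upper}
The calculus $\mathbf{G}$ for \sys{ECNZ} is polynomially bounded.
\end{theorem}

\begin{proof}
Let $\phi$ be a theorem with variables $\bar p$ and modal subformulas $\Delta\alpha_1,\dots,\Delta\alpha_m$. We may assume $m\geq1$, as otherwise $\phi$ is a tautology. We define sets $T_r$ of types for $\phi$. Let $T_0$ contain all types. For $u\in\{0,1\}^m$, let $\Det_{r,j}(u)$ say that any two types in $T_r$ that agree on all $\alpha_i$ with $u_i=1$ also agree on $\alpha_j$. Let
$$T_{r+1}=\{t\mid\text{for all }j,\ \Det_{r,j}(t(\Delta\alpha_1),\dots,t(\Delta\alpha_m))\text{ implies }t(\Delta\alpha_j)=1\}.$$
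Every $T_r$ is nonempty, as it contains the types making all $\Delta\alpha_i$ true.

\medskip
\noindent\emph{Step 1: every $t\in T_r$ agrees with some point on the subformulas of $\phi$ of depth at most $r$.} This is clear for $r=0$. Let $t\in T_{r+1}$, and let $D$ be generated by those $\alpha_i$ of depth at most $r$ for which $t(\Delta\alpha_i)=1$. Suppose that $\alpha_j$ has depth at most $r$ and $t(\Delta\alpha_j)=0$. Then two types in $T_r$ agree on the generators of $D$ and differ on $\alpha_j$. By the induction hypothesis two points do the same, so $\alpha_j\notin D$. Thus $(v,D)$ is as required, where $v$ agrees with $t$ on $\bar p$.

\medskip
\noindent\emph{Step 2: $T_r$ is defined by a quantified Boolean formula of size polynomial in $r$ and $\|\phi\|$.} We have $t\in T_{r+1}$ iff there are types $t_1,t_1',\dots,t_m,t_m'$ such that
\begin{itemize}
\item whenever $t(\Delta\alpha_j)=0$, the types $t_j,t_j'$ differ on $\alpha_j$ and agree on all $\alpha_i$ with $t(\Delta\alpha_i)=1$;
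\item every type that equals one of $t_1,t_1',\dots,t_m,t_m'$ belongs to $T_r$.
\end{itemize}
With the universal quantifier in the second clause, a device from~\cite{StockmeyerMeyer}, this mentions $T_r$ only once. So each increase of $r$ adds polynomially many symbols. We use the name $T_r$ also for the defining formula, taking $T_0=\top$. The conditions $\Det_{r,j}(u)$ and
$$\Val_{r,j}(u,u')=\Det_{r,j}(u)\land\exists t'\in T_r\,\Big(t'(\alpha_j)\land\bigwedge_i\big(u_i'\lra u_i\land t'(\alpha_i)\big)\Big)$$
then have definitions of polynomial size as well. By the meaning of $\Det_{r,j}$, for all $t\in T_r$ and all $u$,
\begin{equation}\label{eq.val}
\Val_{r,j}\big(u,(u_i\land t(\alpha_i))_i\big)\iff t(\alpha_j)\land\Det_{r,j}(u).
\end{equation}

\noindent\emph{Step 3: writing $\tau_r=T_r[\bar p,(\Delta\alpha_i)_i]$, we derive $\tau_{r+1}$ from $\tau_r$ in polynomially many lines.} The formula $\tau_{r+1}$ is a tautological consequence of the $m$ formulas
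$$\gamma^j=\Det_{r,j}[(\Delta\alpha_i)_i]\to\Delta\alpha_j .$$
Fix $j$, and apply Lemma~\ref{lem.par} to $\xi=\alpha_j$, $\gamma=\gamma^j$ and the pairs $(\alpha_i,\Delta\alpha_i)$. Since $\Delta\top$ and $\Delta\Delta\top$ are theorems, it suffices to derive $\eta\to\gamma^j$. Write $B=\Det_{r,j}[\bar y]$ and argue under $\eta$.

We have $\Delta y_i$ and $\Delta(y_i\land\alpha_i)$ for all $i$, so Lemma~\ref{lem.qbf} gives $\Delta\Val_{r,j}[\bar y,(y_i\land\alpha_i)_i]$. By (\ref{eq.val}), the line $\tau_r$ tautologically implies
$$\Val_{r,j}[\bar y,(y_i\land\alpha_i)_i]\lra\alpha_j\land B .$$
This equivalence does not depend on $\eta$, so RE$\Delta$ applies, and we obtain $\Delta(\alpha_j\land B)$.

Lemma~\ref{lem.qbf} also gives $\rho_{\alpha_j}(B)$. The antecedent of $\gamma^j$ and the equivalences $y_i\lra\Delta\alpha_i$ tautologically imply $B$, and hence yield $\Delta(\alpha_j\land\neg B)$. The two parts together give $\Delta\alpha_j$, as required.

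\medskip
Let $d$ be the depth of $\phi$. Starting from $\tau_0=\top$, Step 3 derives $\tau_d$ in $\|\phi\|^{O(1)}$ lines. Since $\phi$ is true at all points, Step 1 shows that every type in $T_d$ makes $\phi$ true. So $\tau_d\to\phi$ is an instance of a tautology.
\end{proof}

Theorem~\ref{thm.noC}, Corollary~\ref{cor.lower} and Theorem~\ref{thm.upper} together give the classification.

\begin{corollary}
Exactly five of the eight logics have a polynomially bounded finite calculus:
\[
\begin{array}{|l|c|c|}
\hline
&\multicolumn{2}{c|}{\text{polynomially bounded?}}\\
\text{logics}&\text{standard calculus}&\text{some finite calculus}\\
\hline
\sys{E},\ \sys{EN},\ \sys{M},\ \sys{EMN}&\text{yes}&\text{yes}\\
\sys{ECNZ}&\text{no}&\text{yes}\\
\sys{ECZ},\ \sys{R},\ \sys{K}&\text{no}&\text{no}\\
\hline
\end{array}
\]
\end{corollary}

\section{Reflection: why is \sys{ECNZ} the exception?}\label{sec.reflection}

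Along the chain $\sys{E}\subseteq\sys{ECZ}\subseteq\sys{ECNZ}\subseteq\sys{K}$, each step adds one axiom and reverses the answer in the last column. The proofs show where this comes from.

Lemma~\ref{lem.marker} needs a definable region on which the arguments of an inference, however deep, reduce to Boolean formulas. In \sys{ECZ} the states without neighborhoods form such a region, and $\Delta$N removes them. With $\Delta$M a region is available again, because a state can then confine its attention to a neighborhood. The formula $\boxdot\psi$ expressing this is Kuhn's test ``$\Delta(\psi\vee\chi)$ for all $\chi$'', restricted to two values of $\chi$.

In \sys{ECNZ} neither device exists. Lemma~\ref{lem.fresh} shows instead that the formula $y$ is left undecided at every point by all formulas of smaller depth. In \sys{ECZ} both phenomena occur, on different states. This is why Par shortens the derivations of $H_n^+$, which concerns only states with neighborhoods, while no finite set of admissible rules gives short derivations of $H_n$.

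\section{Concluding Discussions}\label{sec.concl}

We have determined which of Fan's eight calculi can be replaced by a finite calculus with polynomially many lines for every theorem. Four need no replacement, one can be repaired by two admissible rules although not by finitely many axioms, and three cannot be repaired by any finite set of schematic rules.

The lower bounds also hold for the number of symbols, and for calculi with finitely many propositional axioms in place of TAUT. They do not cover the substitution rule or rules with side conditions. The upper bounds concern lines only: the formulas $y_i$ are nested and can be exponentially long as strings, and Theorems~\ref{thm.noC} and~\ref{thm.upper} use TAUT in full. We leave open whether the separation in Theorem~\ref{thm.speedup} has an analogue for the number of symbols, and whether some finite calculus for \sys{ECZ} is optimal among all of them up to a polynomial.

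\end{document}
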